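\documentclass[a4paper,11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\pdim}{pdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
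\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A note on the sample complexity of learned projections\\ for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear program (LP) with $n$ variables and $m$ constraints can be solved approximately by restricting it to a $k$-dimensional subspace learned from earlier instances. Sakaue and Oki placed the pseudo-dimension of this learning problem between $\Omega(nk)$ and $\Oc(nk^2\log(mk))$, and posed closing the gap as an open problem. We show that the pseudo-dimension is $\Theta(nk^2\log(2m/k))$. We also determine the optimal sample complexity up to a constant factor: $\Theta\bigl(((n-k)k^2\log(2m/k)+\log(1/\delta))/\varepsilon^2\bigr)$ instances suffice, and every learner needs that many. The same bounds hold for convex quadratic programs and, when $m\geq 8n$, for LPs that differ only in their right-hand sides. The lower bounds adapt an idea from the VC theory of one-parameter graph neural networks, in which a parameter stores a bit string and the input supplies the table that decodes it.
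\end{abstract}

\section{Introduction}
Linear programs (LPs) are often solved in long series of similar instances, for example in daily production planning or scheduling. One way to save time is to search for a solution only in a $k$-dimensional subspace of the $n$-dimensional space of variables. The subspace is given by an $n\times k$ \emph{projection matrix}, and the smaller LP can be passed to any solver. \citet{SO24} proposed to learn this matrix from past instances. The approach has since been extended to heterogeneous LPs by \citet{IS25} and to convex quadratic programs (QPs) by \citet{NN25}.

The basic statistical question is how many past instances are needed. The usual tool for answering it is the pseudo-dimension, the analogue of the Vapnik--Chervonenkis (VC) dimension for real-valued functions. For LPs with $m$ constraints, \citet{SO24} proved an upper bound of $\Oc(nk^2\log(mk))$ and a lower bound of $\Omega(nk)$, and they left the gap as an open problem. To our knowledge it has remained open. Since the matrix has $nk$ entries, the question is whether the second factor $k$ is an artifact of the analysis. We show that it is not.

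Our starting point is an idea that \citet{DG24} used to prove that graph neural networks with a single parameter have infinite VC dimension. They write a whole bit string into the parameter and leave the decoding to the input. In one of their constructions, the vertex degrees of the $j$-th graph list all parameter values whose $j$-th bit is $1$, and the network only reports whether its parameter is on the list. In the other, the graph multiplies the parameter by $4^j$, after which a sine exposes the $j$-th bit. An LP can carry such a list too, because a point $(\gamma,\gamma^2)$ lies in a polygon inscribed in the parabola exactly when it is one of the vertices.

Two obstacles have to be overcome. First, the graphs of \citet{DG24} are exponentially large in the number of bits, and a polygon written out with $m$ constraints likewise decodes only about $\log m$ bits. We use spare dimensions of the subspace to compress the list, which raises this to $\Omega(k\log(2m/k))$ bits per parameter. Second, a large pseudo-dimension does not by itself make learning hard. The learner wants its subspace to meet as many feasible regions as possible, and a point above the parabola may lie in all the polygons at once. We therefore mix in test instances which make every such deviation unprofitable.

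\smallskip
\noindent
In short, we contribute the following:
\begin{itemize}
\item We solve the open problem of \citet{SO24} by determining the pseudo-dimension up to a constant factor. Their lower bound is raised by a factor of order $k\log(2m/k)$, and the logarithm in their upper bound is sharpened.
\item We determine the optimal sample complexity up to a constant factor. The lower bound applies to every learner, whereas the earlier one concerned uniform convergence only.
\item We show that these bounds are unchanged for convex QPs and, if $m\geq 8n$, for LPs that share their objective and their constraint matrix.
\end{itemize}

\section{Preliminaries}
We write $[n]\coloneqq\{1,\dots,n\}$. Vectors are set in bold, $\be_l$ is the $l$-th unit vector, $\im P$ is the column space of a matrix $P$, and $\dist$ is the Hamming distance. The function $\log$ has base $2$. All constants hidden in asymptotic notation are absolute.

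\subsection{Linear programs and projections}
We follow the model of \citet{SO24}. An \emph{instance} $\pi=(\bc,A,\bb)$ with $A\in\Rb^{m\times n}$ is the LP
$$
\opt(\pi)\coloneqq\max\bigl\{\bc^\top\bx \bigm| A\bx\leq\bb\bigr\}.
$$
It is required that the origin be feasible, that is, $\bb\geq\bzero$, and that $\opt(\pi)$ be at most a fixed constant. By rescaling $\bc$ we take this constant to be $1$. LPs with fewer than $m$ constraints are padded with rows $0\leq0$. The \emph{value} of a matrix $P\in\Rb^{n\times k}$ on $\pi$ is
$$
u(P,\pi)\coloneqq\max\bigl\{\bc^\top\bx \bigm| A\bx\leq\bb,\ \bx\in\im P\bigr\}\in[0,1],
$$
and $\Uc\coloneqq\{u(P,\cdot)\mid P\in\Rb^{n\times k}\}$. For \emph{convex QPs} the definitions are the same, except that the objective is $\bc^\top\bx-\frac12\bx^\top Q\bx$, where the positive semidefinite matrix $Q$ is part of the instance. The maxima are then attained by the Frank--Wolfe theorem.

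\subsection{Pseudo-dimension and sample complexity}
The \emph{pattern} of $P$ on instances $\pi_1,\dots,\pi_N$ with thresholds $\tau_1,\dots,\tau_N$ is the set $\{i\mid u(P,\pi_i)\geq\tau_i\}$. The \emph{pseudo-dimension} $\pdim(\Uc)$ is the largest $N$ for which some instances and thresholds admit all $2^N$ patterns.

A \emph{learner} is a possibly randomized rule that receives $N$ independent instances from an unknown distribution $\Dc$ and returns a matrix $\hat P\in\Rb^{n\times k}$. It \emph{succeeds} if
$$
\Eb_{\pi\sim\Dc}\,u(\hat P,\pi)\ \geq\ \sup_{P\in\Rb^{n\times k}}\Eb_{\pi\sim\Dc}\,u(P,\pi)-\varepsilon .
$$
The \emph{sample complexity} $N(\varepsilon,\delta)$ is the least $N$ for which some learner succeeds with probability at least $1-\delta$ for every $\Dc$. We call $\Dc$ \emph{lossless} if some $P$ satisfies $u(P,\pi)=\opt(\pi)$ almost surely. If only lossless distributions are considered, we denote the sample complexity by $N_0(\varepsilon,\delta)$.

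\subsection{Standard tools}
We use four known facts. The function $u$ is semialgebraic, so the usual measurability conditions in (F2) and (F3) are met.
\begin{itemize}
\item[(F1)] Any $\ell\geq\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(8e\Delta\ell/\nu)^\nu$ sign vectors in $\{-,0,+\}^\ell$ \citep{War68,GJ95}.
\item[(F2)] For a class of $[0,1]$-valued functions of pseudo-dimension $D$, a sample of size $\Oc((D+\log(1/\delta))/\varepsilon^2)$ ensures, with probability at least $1-\delta$, that all empirical means are within $\varepsilon$ of their expectations \citep{LLS01}.
\item[(F3)] Suppose that a family of sets has at most $G$ traces on any $2N$ points, where $N\geq8/\varepsilon$. Then the probability that $N$ independent samples all miss some member of measure greater than $\varepsilon$ is at most $2G\cdot2^{-\varepsilon N/2}$ \citep{BEHW89}.
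\item[(F4)] Let $\Dc,\Dc'$ be distributions on a finite set, with \emph{affinity} $\rho\coloneqq\sum_\pi\sqrt{\Dc(\pi)\Dc'(\pi)}$. For any rule that decides between $\Dc$ and $\Dc'$ from $N$ samples, the two error probabilities sum to at least $\frac12\rho^{2N}$ \citep[Chapter~2]{Tsy09}.
\end{itemize}

\section{Precise statement of earlier and new results}
We begin with the bounds that were known before.

\begin{theorem}\citep[Section~4]{SO24}\label{th:old}
It holds that $\pdim(\Uc)=\Oc(nk^2\log(mk))$ and $\pdim(\Uc)=\Omega(nk)$.
\end{theorem}

From the upper bound, \citet{SO24} conclude that about $nk^2/\varepsilon^2$ instances suffice, up to logarithmic factors. From the construction behind the lower bound, they conclude that uniform convergence requires $\Omega(nk/\varepsilon)$ instances.

In the three theorems below we assume that
$$
k\geq64\qquad\text{and}\qquad m,n\geq k+2 .
$$
The condition on $m$ excludes little. For an LP with $m\leq k$, almost every $P$ satisfies $\im(AP)=\im A$, so a random projection loses nothing. Our first result closes the gap in Theorem~\ref{th:old}.

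\begin{theorem}\label{th:pdim}
For LPs as well as for convex QPs, $\pdim(\Uc)=\Theta\bigl(nk^2\log(2m/k)\bigr)$.
\end{theorem}

This leaves open whether a learner could do better than uniform convergence suggests. A learner may restrict itself to matrices of full rank, which replaces $n$ by $n-k$. Our second result says that nothing more can be gained.

\begin{theorem}\label{th:sample}
Let $D\coloneqq(n-k)k^2\log(2m/k)$, $0<\varepsilon\leq\frac1{84}$ and $0<\delta\leq\frac1{12}$. For LPs as well as for convex QPs,
$$
N(\varepsilon,\delta)=\Theta\Bigl(\frac{D+\log(1/\delta)}{\varepsilon^2}\Bigr).
$$
If moreover $\varepsilon\geq2^{-k}$, then $N_0(\varepsilon,\delta)=\Theta\bigl((D+\log(1/\delta))/\varepsilon\bigr)$.
\end{theorem}

In applications the instances often share their structure, and only demands or capacities change. Our last result shows that this alone does not help.

\begin{theorem}\label{th:fixed}
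If $m\geq8n$, then each lower bound in Theorems~\ref{th:pdim} and~\ref{th:sample} holds on a family of LPs in which $\bc$ and $A$ are fixed and known and only $\bb$ varies. Furthermore, if $m=n\geq16k$, then the pseudo-dimension is $\Theta(nk^2\log(n/k))$ already on the LPs $\max\{x_1\mid\bx\leq\bb\}$.
\end{theorem}

\section{Counting patterns}
The upper bounds follow the strategy of \citet{SO24}, which is to describe the patterns by signs of polynomials. We count these polynomials more carefully and treat LPs and QPs together.

\begin{lemma}\label{lem:minors}
Whether a system $M\bxi\leq\bg$ has a solution is determined by the signs of the minors of the matrix $(M\mid\bg)$.
\end{lemma}
\begin{proof}
The signs identify a maximal set $J$ of linearly independent columns of $M$, and we may discard the other columns. If $J$ is empty, the system is solvable exactly when $\bg\geq\bzero$. Otherwise the solution set contains no line, so it is nonempty exactly when it has a vertex. This means that for some set $R$ of $|J|$ rows with $\det M_{RJ}\neq0$, every row $i\notin R$ satisfies
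$$
0\leq g_i-M_{iJ}M_{RJ}^{-1}\bg_R=\det\begin{pmatrix}M_{RJ}&\bg_R\\M_{iJ}&g_i\end{pmatrix}\Big/\det M_{RJ}.
$$
This condition depends only on signs of minors.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $m\geq k+2$. There is a number $K$ with $\log K=\Oc(k\log(2m/k))$ such that the following holds for convex QPs. Let $P$ range over $\Rb^{n\times k}$ and put $\nu\coloneqq nk$, or let $P$ range over the matrices of rank $k$ and put $\nu\coloneqq(n-k)k$. Then any $N\geq\nu$ instances and thresholds admit at most $(KN/\nu)^\nu$ patterns. In particular, the pseudo-dimension is $\Oc(\nu k\log(2m/k))$.
\end{proposition}
\begin{proof}
Fix an instance $\pi$ and a threshold $\tau$. For $R\subseteq[m]$, let $A_R$ and $\bb_R$ consist of the rows in $R$. By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem, $P\bxi$ is optimal within $\im P$ if and only if there are a set $R$ with $|R|\leq k$ and a vector $\bmu\in\Rb^R$ such that
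\begin{equation}\label{eq:kkt}
AP\bxi\leq\bb,\qquad A_RP\bxi\geq\bb_R,\qquad\bmu\geq\bzero,\qquad P^\top QP\bxi+(A_RP)^\top\bmu=P^\top\bc .
\end{equation}
Multiplying the last equation by $\bxi^\top$ shows that the objective then equals $\frac12(\bc^\top P\bxi+\bb_R^\top\bmu)$. Hence $u(P,\pi)\geq\tau$ if and only if, for some $R$, the system~\eqref{eq:kkt} has a solution with $\bc^\top P\bxi+\bb_R^\top\bmu\geq2\tau$.

For each $R$ this is a system of at most $m+4k+1$ linear inequalities in at most $2k$ unknowns, and its coefficients have degree at most $2$ in the entries of $P$. By Lemma~\ref{lem:minors}, whether $u(P,\pi)\geq\tau$ is determined by the signs of at most
$$
L\coloneqq\Bigl(\frac{em}{k}\Bigr)^k\binom{m+6k+2}{2k+1}
$$
polynomials of degree at most $\Delta\coloneqq4k+2$. Let $K\coloneqq16e\Delta L$, so that $\log K=\Oc(k\log(2m/k))$.

By (F1), a family of matrices with $\nu$ free entries produces at most $(KN/(2\nu))^\nu$ patterns. This settles the case $\nu=nk$. In the other case, $u(P,\cdot)$ depends only on $\im P$, so we may assume that some $k$ rows of $P$ form an identity matrix. This leaves $\nu=(n-k)k$ free entries, and there are $\binom nk\leq2^\nu$ choices of rows.

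Finally, $2^N\leq(KN/\nu)^\nu$ implies $N/\nu=\Oc(\log K)$.
\end{proof}

\section{Linear programs as lookup tables}\label{sec:tables}
We turn to the lower bounds. The construction works for $k\geq32$ and $m,n\geq k+2$. Let $q$ be the largest power of $4$ with $q\leq4m/k$, and put
$$
r\coloneqq\lfloor k/32\rfloor,\qquad d\coloneqq r\log_4q,\qquad p\coloneqq\lfloor(n-k)/2\rfloor,\qquad B\coloneqq prd .
$$
We will store $d$ bits in each entry of a $p\times r$ matrix, hence $B$ bits in total. Note that $q^r=4^d$. Since $q\geq4$ and $q>m/k$, we have $q^2\geq4m/k$, and therefore
\begin{equation}\label{eq:B}
B=\Omega\bigl((n-k)k^2\log(2m/k)\bigr).
\end{equation}

Let $T(a)$ be the distance from $a\in\Rb$ to the nearest even integer. This function is $1$-Lipschitz, even and $2$-periodic, and it is the identity on $[0,1]$. As $q$ is an integer, $T(qT(a))=T(qa)$. The next lemma is the encoding of \citet[Lemma~5.1]{DG24}, with $T$ in place of the sine.

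\begin{lemma}\label{lem:bits}
Let $\gamma=\sum_{j=1}^d s_j4^{-j}$ with $s_j\in\{0,1\}$, and let $j\in[d]$. Then $T(4^{j+d}\gamma)=0$. Moreover, $T(4^j\gamma)\leq\frac13$ if $s_j=0$, and $T(4^j\gamma)\geq\frac23$ if $s_j=1$.
\end{lemma}
\begin{proof}
The number $4^d\gamma$ is an integer, so $4^{j+d}\gamma$ is even. The number $4^j\gamma$ is the sum of an even integer, the bit $s_j$, and a remainder in $[0,\frac13]$.
\end{proof}

Linear constraints cannot express $T$ directly, since its graph is not convex. They can do so when they are given the square of the argument as well. The \emph{folding system} has variables $a_0,h_0,\dots,a_{2r},h_{2r}$. It consists of the equations $a_{2r}=h_{2r}=0$ and, for every $t\in[2r]$, the inequalities $0\leq a_{t-1}\leq1$ and
\begin{equation}\label{eq:fold}
q^2h_{t-1}-2\kappa q\,a_{t-1}+\kappa^2\ \geq\ h_t-2T(\kappa)\,a_t+T(\kappa)^2\qquad\text{for }\kappa=0,1,\dots,q .
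\end{equation}
These are two equations and $2r(q+3)$ inequalities, all linear in the variables.

The principle that a polygon with very many vertices can be the shadow of a polytope with few facets is well known. Our system is a variant of the reflection constructions of \citet{BN01} and \citet{KP11}, and it is related to the deformed products of \citet{AZ99}. Iterated folding was used to approximate squaring by \citet{Yar17}, and a compact formulation of a polygonal parabola appears in \citet{BDHM25}. We prove the property that we need directly.

\begin{lemma}\label{lem:fold}
The folding system has the following properties.
\begin{itemize}
\item[(a)] If $a\in[0,1]$ and $T(q^{2r}a)=0$, then $a_t\coloneqq T(q^ta)$ and $h_t\coloneqq a_t^2$ define a solution.
\item[(b)] Every solution with $h_0=a_0^2$ satisfies $a_t=T(q^ta_0)$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
In terms of $g_t\coloneqq h_t-a_t^2$, inequality~\eqref{eq:fold} reads
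$$
q^2g_{t-1}+(qa_{t-1}-\kappa)^2\ \geq\ g_t+\bigl(a_t-T(\kappa)\bigr)^2 .
$$
In (a), all $g_t$ vanish and $a_t=T(qa_{t-1})$, so this holds because $T$ is $1$-Lipschitz. The other constraints are immediate.

For (b), let $f\coloneqq T(qa_{t-1})$. The number $qa_{t-1}$ lies between two consecutive integers from $\{0,\dots,q\}$. The even one is at distance $f$ from it, and the odd one is at distance $1-f$. Taking these two integers for $\kappa$ gives
$$
q^2g_{t-1}-g_t\geq a_t^2-f^2\qquad\text{and}\qquad q^2g_{t-1}-g_t\geq(1-a_t)^2-(1-f)^2 .
$$
We add these inequalities with weights $1-f$ and $f$ and obtain $q^2g_{t-1}-g_t\geq(a_t-f)^2$. Dividing by $q^{2t}$ and summing over $t$ yields
$$
0=g_0-q^{-4r}g_{2r}\ \geq\ \sum_{t=1}^{2r}q^{-2t}\bigl(a_t-T(qa_{t-1})\bigr)^2 .
$$
Hence $a_t=T(qa_{t-1})$ for all $t\in[2r]$, and the claim follows by induction.
\end{proof}

We now define the instances. Split the coordinates of $\Rb^n$ as
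$$
\bx=(x_0,\by,\by',\bw,\bz,\bz')\qquad\text{with}\quad \by,\by'\in\Rb^r,\quad\bw\in\Rb^{k-1-2r},\quad\bz,\bz'\in\Rb^p,
$$
followed by one unused coordinate if $n-k$ is odd. Since $k-1-2r\geq4r+4$, we can give the names $\alpha,\beta,a_0,h_0,\dots,a_{2r},h_{2r}$ to distinct coordinates of $\bw$.

A \emph{system} $S$ is a list of affine equations and inequalities in the coordinates other than $x_0$. We turn it into an LP $\pi(S)$ by multiplying all constant terms by $x_0$, adding the constraint $x_0\leq1$, and maximizing $x_0$. The origin is feasible and the optimum is at most $1$. We say that $P$ \emph{passes} $S$ if $S$ has a solution in
$$
F(P)\coloneqq\{\bx\in\im P\mid x_0=1\}.
$$
This set is empty or an affine space of dimension at most $k-1$. A feasible point of $\pi(S)$ with $x_0>0$ can be rescaled to have $x_0=1$. Consequently, $u(P,\pi(S))$ is $1$ if $P$ passes $S$, and it is $0$ otherwise.

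We use the systems in Table~\ref{tab:systems}. Each of them belongs to an index $i\in[p]$, and they are of two kinds:
\begin{itemize}
\item A \emph{query} asks whether a stored bit equals $\sigma$. With each equation written as two inequalities, its LP has $2rq+10r+14\leq8rq\leq m$ constraints.
\item A \emph{test} checks that the subspace has the intended form. It consists of $k$ equations $f_1=\dots=f_k=0$, which we write as $f_1\leq0,\dots,f_k\leq0$ and $f_1+\dots+f_k\geq0$. Its LP thus has $k+2\leq m$ constraints.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|l}
System & Constraints\\
\hline
query $(i,l,j,\sigma)$ & $\by=\be_l$, \ $\alpha=z_i$, \ $\by'=\alpha\be_l$, \ $\beta=z_i'$,\\
 & $a_0=4^{j-d}\alpha$, \ $h_0=16^{j-d}\beta$, \ the folding system,\\
 & $a_r\leq1/3$ if $\sigma=0$, \ and $a_r\geq2/3$ if $\sigma=1$\\
\hline
test of type 1 & $(\by,\by',\bw)=(\bzero,\bv,\bom)$, \ $z_i=0$\\
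test of type 2 & $(\by,\by',\bw)=(\bv,\bzero,\bom)$, \ $z_i'=0$\\
test of type 3 & $(\by,\by',\bw)=(\bv,\bv,\bom)$, \ $z_i=z_i'$
\end{tabular}
\caption{The systems belonging to $i\in[p]$. Queries are indexed by $l\in[r]$, $j\in[d]$ and $\sigma\in\{0,1\}$. Tests of each type are indexed by $\bv\in\{0,1\}^r$ and $\bom\in\{0,1\}^{k-1-2r}$.}\label{tab:systems}
\end{table}

We call $i$ \emph{consistent} for $P$ if, for each of the three types, $P$ passes more than half of the tests belonging to $i$. The next lemma rests on the familiar fact that a linear identity can be checked on a random $0/1$ vector, as in Freivalds' test.

\begin{lemma}\label{lem:consistent}
Let $P\in\Rb^{n\times k}$ be arbitrary, and let $i$ be consistent for $P$. Then for all $l$ and $j$, the matrix $P$ passes at most one of the queries $(i,l,j,0)$ and $(i,l,j,1)$.
\end{lemma}
\begin{proof}
Fix a type, and allow $(\bv,\bom)$ to be any real vector. The vectors for which $P$ passes the test form an affine subspace. A proper affine subspace contains at most half of the $0/1$ vectors: it lies in a hyperplane, and flipping a coordinate with a nonzero coefficient moves a point off that hyperplane. So $P$ passes the tests of all three types for all real $(\bv,\bom)$.

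By types 1 and 2, the image of $F(P)$ under $\bx\mapsto(\by,\by',\bw)$ contains the subspaces $\{\by=\bzero\}$ and $\{\by'=\bzero\}$. Being affine, the image is all of $\Rb^{k-1}$. As $\dim F(P)\leq k-1$, the map is a bijection. Thus, on $F(P)$, the coordinates $z_i$ and $z_i'$ are affine functions of $(\by,\by',\bw)$.

By type 1, the function $z_i$ vanishes whenever $\by=\bzero$, so $z_i=\bth^\top\by$ for some $\bth\in\Rb^r$. By type 2, likewise $z_i'=\bth'^\top\by'$. By type 3, $\bth=\bth'$.

Now consider a solution in $F(P)$ of the query $(i,l,j,\sigma)$. It has $\alpha=\theta_l$ and $\beta=\theta_l\alpha=\alpha^2$, and hence $h_0=a_0^2$. Lemma~\ref{lem:fold}(b) gives $a_r=T(q^ra_0)=T(4^j\theta_l)$. This number does not depend on $\sigma$, and it cannot be both at most $\frac13$ and at least $\frac23$.
\end{proof}

\begin{proposition}\label{prop:shatter}
For every $\bs\in\{0,1\}^{[p]\times[r]\times[d]}$ there is a matrix $P_\bs\in\Rb^{n\times k}$ that passes all tests, and that passes the query $(i,l,j,\sigma)$ if and only if $\sigma=s_{ilj}$.
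\end{proposition}
\begin{proof}
Let $\Gamma\in\Rb^{p\times r}$ have the entries $\gamma_{il}\coloneqq\sum_{j=1}^ds_{ilj}4^{-j}$. Consider the subspace on which $\bz=\Gamma\by$, $\bz'=\Gamma\by'$, and the unused coordinate, if there is one, vanishes. It has dimension $k$, and we let the columns of $P_\bs$ be a basis of it. This matrix passes all tests, so every $i$ is consistent for it. By Lemma~\ref{lem:consistent}, it remains to show that it passes the query $(i,l,j,s_{ilj})$.

Write $\gamma\coloneqq\gamma_{il}$, and set $x_0=1$, $\by=\be_l$ and $\by'=\gamma\be_l$. Then $z_i=\gamma$ and $z_i'=\gamma^2$, and we are still free to choose $\bw$. We set $\alpha=\gamma$ and $\beta=\gamma^2$. The number $a\coloneqq4^{j-d}\gamma$ lies in $[0,1]$, and $T(q^{2r}a)=T(4^{j+d}\gamma)=0$ by Lemma~\ref{lem:bits}. So Lemma~\ref{lem:fold}(a) provides a solution of the folding system with $a_0=4^{j-d}\alpha$, $h_0=16^{j-d}\beta$ and $a_r=T(4^j\gamma)$. By Lemma~\ref{lem:bits} again, it satisfies the last constraint of the query.
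\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pdim}]
Every LP is a convex QP, so it suffices to prove the upper bound for QPs and the lower bound for LPs. The upper bound is part of Proposition~\ref{prop:upper}. By Proposition~\ref{prop:shatter}, the LPs of the $B$ queries $(i,l,j,1)$, with thresholds $\frac12$, admit all $2^B$ patterns. We apply this with $\lfloor k/2\rfloor\geq32$ in place of $k$ and pad the matrices with zero columns. Since $n-\lfloor k/2\rfloor\geq n/2$, estimate~\eqref{eq:B} gives $\pdim(\Uc)=\Omega(nk^2\log(2m/k))$.
\end{proof}

\section{Arbitrary learners}\label{sec:learners}
To prove Theorem~\ref{th:sample}, we show that a successful learner has to recover most of the stored bits. Fix $\lambda,\eta\in(0,1]$. For a bit array $\bs$, let $\Dc_\bs$ be the distribution of $\pi(S)$ for the following random system $S$. With probability $1-\lambda$, the system $S$ is the empty list. Otherwise we choose $i\in[p]$ uniformly and proceed as follows:
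\begin{itemize}
\item With probability $\frac27$ for each of the three types, $S$ is a uniformly random test of that type belonging to $i$.
\item With probability $\frac17$, $S$ is the query $(i,l,j,\sigma)$, where $l$ and $j$ are uniform, and $\sigma=s_{ilj}$ with probability $\frac{1+\eta}2$.
\end{itemize}
Write $V_\bs(P)\coloneqq\Eb_{\pi\sim\Dc_\bs}u(P,\pi)$. Proposition~\ref{prop:shatter} gives, for any two bit arrays $\bs$ and $\bs'$,
\begin{equation}\label{eq:value}
V_\bs(P_{\bs'})=1-\frac\lambda7\Bigl(\frac{1-\eta}2+\eta\,\frac{\dist(\bs,\bs')}B\Bigr).
\end{equation}

\begin{lemma}\label{lem:round}
For every $P\in\Rb^{n\times k}$ there is a bit array $\hat\bs=\hat\bs(P)$ such that, for all $\bs$,
$$
V_\bs(P_\bs)-V_\bs(P)\ \geq\ \frac{\lambda\eta}{7B}\dist(\bs,\hat\bs).
$$
\end{lemma}
\begin{proof}
Let $\hat s_{ilj}\coloneqq1$ if $P$ passes the query $(i,l,j,1)$, and $\hat s_{ilj}\coloneqq0$ otherwise. By~\eqref{eq:value} it suffices to show that $V_\bs(P)\leq V_\bs(P_{\hat\bs})$. The matrix $P_{\hat\bs}$ passes the empty system, so we may condition on the choice of some $i$.

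If $i$ is consistent for $P$, then Lemma~\ref{lem:consistent} shows that $P$ can pass a query $(i,l,j,\sigma)$ only if $\sigma=\hat s_{ilj}$. Hence $P_{\hat\bs}$ passes every system belonging to $i$ that $P$ passes.

If $i$ is not consistent, then $P$ fails at least half of the tests of some type, so its conditional expected value is at most $1-\frac12\cdot\frac27=\frac67$. The matrix $P_{\hat\bs}$ collects $\frac67$ from the tests alone.
\end{proof}

The rest is the standard testing argument of Assouad and Le Cam \citep[see][Chapter~2]{Tsy09}.

\begin{proposition}\label{prop:learners}
Let $\lambda\eta=84\varepsilon$ and $\delta\leq\frac1{12}$. If a learner using $N$ instances succeeds with probability at least $1-\delta$ on every $\Dc_\bs$, then
$$
N\ \geq\ \frac1{\lambda\eta^2}\max\Bigl\{B,\ 3\ln\frac1{4\delta}\Bigr\}.
$$
\end{proposition}
\begin{proof}
Let $\hat\bs\coloneqq\hat\bs(\hat P)$, where $\hat P$ is the output of the learner. By Lemma~\ref{lem:round}, success on $\Dc_\bs$ implies $\dist(\bs,\hat\bs)\leq B/12$. Therefore $\Eb\dist(\bs,\hat\bs)\leq B/12+\delta B\leq B/6$ for every $\bs$.

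The distributions $\Dc_\bs$ and $\Dc_{\bs'}$ differ only on queries about positions where $\bs$ and $\bs'$ differ. Each position is queried with probability $\lambda/(7B)$, so the affinity is at least
$$
1-\frac{\lambda\dist(\bs,\bs')}{7B}\Bigl(1-\sqrt{1-\eta^2}\Bigr)\ \geq\ 1-\frac{\lambda\eta^2\dist(\bs,\bs')}{7B}.
$$
Now let $\bs$ be uniformly random. For each position, we pair up the arrays that differ only there and apply (F4). It follows that each bit of $\hat\bs$ is wrong with probability at least
$$
\frac14\Bigl(1-\frac{\lambda\eta^2}{7B}\Bigr)^{2N}\ \geq\ \frac14\Bigl(1-\frac{2N\lambda\eta^2}{7B}\Bigr).
$$
The average of these error probabilities is at most $\frac16$, which forces $N\lambda\eta^2\geq7B/6\geq B$.

For the second bound, consider the all-zero and the all-one array. No $\hat\bs$ is within distance $B/12$ of both, so the learner decides between the two distributions with both error probabilities at most $\delta$. By (F4),
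$$
2\delta\ \geq\ \tfrac12\bigl(1-\lambda\eta^2/7\bigr)^{2N}\ \geq\ \tfrac12\exp\bigl(-N\lambda\eta^2/3\bigr),
$$
where we used $1-x\geq\exp(-7x/6)$ for $0\leq x\leq\frac17$. Solving for $N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
By~\eqref{eq:B} we have $B=\Omega(D)$. Proposition~\ref{prop:learners} with $\lambda=1$ and $\eta=84\varepsilon$ gives the lower bound on $N(\varepsilon,\delta)$. With $\lambda=84\varepsilon$ and $\eta=1$, equation~\eqref{eq:value} gives $V_\bs(P_\bs)=1$. The distributions are then lossless, and we obtain the lower bound on $N_0(\varepsilon,\delta)$.

For the upper bounds, note that enlarging $\im P$ never decreases a value. It therefore suffices to consider matrices of rank $k$, and we put $\nu\coloneqq(n-k)k$. By Proposition~\ref{prop:upper}, the corresponding class has pseudo-dimension $\Oc(D)$. Let the learner return a matrix of rank $k$ whose empirical mean value is within $\varepsilon/3$ of the supremum. By (F2), applied with $\varepsilon/3$, it succeeds with the required probability on $\Oc((D+\log(1/\delta))/\varepsilon^2)$ instances.

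If the distribution is lossless, let the learner return a matrix of rank $k$ that attains $\opt(\pi)$ on every sampled instance. By Proposition~\ref{prop:upper} with thresholds $\opt(\pi)$, the sets $\{\pi\mid u(P,\pi)<\opt(\pi)\}$ have at most $(2KN/\nu)^\nu$ traces on $2N\geq\nu$ instances. The failure probability in (F3) is thus at most $\delta$ for some
$$
N=\Oc\Bigl(\frac{\nu\log(K/\varepsilon)+\log(1/\delta)}\varepsilon\Bigr).
$$
Outside the failure event, the returned matrix is suboptimal on a set of measure at most $\varepsilon$, so it loses at most $\varepsilon$ in expectation. For $\varepsilon\geq2^{-k}$ we have $\nu\log(K/\varepsilon)=\Oc(D)$.
\end{proof}

\section{A fixed constraint matrix}
Table~\ref{tab:systems} describes exponentially many systems, but they are assembled from few different constraints. We can therefore put all constraints into one matrix and let the right-hand side select among them.

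\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Every equation in Table~\ref{tab:systems} is one of the following:
\begin{itemize}
\item the $2(k-1)$ equations that set a coordinate of $(\by,\by',\bw)$ to $0$ or $1$;
\item the $r$ equations $y'_l=\alpha$;
\item the $5p$ equations that involve some $z_i$ or $z_i'$; and
\item the $2d$ equations $a_0=4^{j-d}\alpha$ and $h_0=16^{j-d}\beta$.
\end{itemize}
Besides these there are $2r(q+3)+2$ inequalities. We now write every equation as two inequalities, homogenize with $x_0$ as before, and add $x_0\leq1$ as the first row. Using $4d\leq rq$, $8r\leq k$ and $rq\leq m/8$, the number of rows is at most
$$
4k+2r+5(n-k)+4d+2r(q+3)\ \leq\ 5n+3rq\ \leq\ 5n+3m/8 .
$$
For $m\geq8n$ this is at most $m$. Let $A$ be the resulting matrix, padded to $m$ rows, and let $\bc$ be the objective $x_0$.

For a system $S$ from the table, or the empty system, let $\bb_S$ have the entry $1$ in the first row, $0$ in the rows that come from $S$, and a number $C>0$ in all other rows. Put $\pi'(S)\coloneqq(\bc,A,\bb_S)$. Its feasible region contains the origin and is contained in that of $\pi(S)$. Hence
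$$
0\leq u(P,\pi'(S))\leq u(P,\pi(S))\qquad\text{for all }P .
$$
For each of the finitely many pairs $(\bs,S)$ such that $P_\bs$ passes $S$, fix a solution in $F(P_\bs)$. Choose $C$ so large that each of these solutions is feasible for its $\pi'(S)$. Then replacing $\pi(S)$ by $\pi'(S)$ changes no value of any $P_\bs$, and it increases no value of any other matrix. So the patterns of the matrices $P_\bs$, equation~\eqref{eq:value} and the inequality of Lemma~\ref{lem:round} remain valid. All lower bounds follow as before.

For the last claim, apply this construction with $n'\coloneqq\lfloor n/8\rfloor\geq2k$ variables and $n$ constraints. Then $AP_\bs\in\Rb^{n\times k}$, and the first row of $A$ is $\bc^\top$. Writing $I$ for the $n\times n$ identity matrix, we thus have
$$
u\bigl(AP_\bs,(\be_1,I,\bb_S)\bigr)=u\bigl(P_\bs,(\bc,A,\bb_S)\bigr).
$$
As $n'-k=\Omega(n)$, estimate~\eqref{eq:B} shows that $\Omega(nk^2\log(n/k))$ instances of the form $(\be_1,I,\bb)$ admit all patterns. The matching upper bound is Theorem~\ref{th:pdim} with $m=n$.
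\end{proof}

\section{Conclusion}
We have determined, up to constant factors, the pseudo-dimension and the sample complexity of learning a projection for LPs and convex QPs. Both exceed the parameter count by a factor of order $k\log(2m/k)$. The reason is the one that \citet{DG24} found for graph neural networks: the number of bits that can be read from a parameter depends on the size of the table that an input can carry, and a projected LP can carry an exponentially large one. Our lower bounds concern learners that return a subspace of dimension at most $k$, and they use numbers with about $k\log(2m/k)$ bits. We leave open how much can be saved by allowing the learner a larger subspace than its competitor, or by tolerating small violations of the constraints.

\end{document}
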